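# Near-Optimal Group Sizes for Exact Sparse Recovery from Aggregated Data with Spread Means

Claude

*Autonomous unpublished manuscript*

## Abstract

An $s$-sparse, noise-free linear model in $d$ dimensions is observed through the sample means of $k$ independent groups, each of $n$ individuals. Each feature is sub-Gaussian with parameter $\sigma^2$. Bhowmik, Ghosh and Koyejo showed that groups of size about $\sigma^2kd$ allow exact recovery when the matrix of true means is a restricted isometry. We determine, up to logarithmic factors, how small the groups can be when this matrix is Gaussian or Bernoulli and $Cs\log(ed/s)\le k\le d$. The answer is $1+\sigma s/\sqrt k$, which is linear in the standard deviation. The lower bound holds for every restricted isometry and every decoder, even one that sees the individual records. The upper bound uses $\ell_0$ minimization. It holds for any mean matrix with entries bounded by $\sigma$ that spreads each sparse vector over a constant fraction of the groups. For large $\sigma$, uniformly stable recovery needs a further factor of $\sqrt s$, so the upper bound cannot be obtained from a constant bound on restricted singular values. We prove it with a container theorem for the sparse vectors that a matrix maps into a fixed subspace.

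## 1. Introduction

Hospitals, surveys and sensor networks often release averages in place of records. Bhowmik et al. [2016] showed that a sparse linear model can be recovered exactly from such averages. They require groups large enough for the matrix of sample means to inherit the restricted isometry property from the matrix of true means. An argument of this kind rests on concentration, so the group size grows with the variance of the features.

We ask: how small can the groups be before recovery becomes impossible for every method? It turns out that the sample means need not be close to the true means. They only have to avoid annihilating a sparse vector. This is a question of anti-concentration, and it has a different answer.

Our contributions are listed below, with logarithmic factors omitted.

1. We show that groups of size $1+\sigma s/\sqrt k$ suffice for exact recovery. This requires $k\gtrsim s\log(ed/s)$ and true means that are bounded by $\sigma$ and *spread* (Definition 2.1). The coordinates of a feature vector may be arbitrarily dependent, and need not have a density.
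2. We show that groups of size $\sigma s/\sqrt k$ are necessary in the worst case, for every restricted isometry and every decoder. The two bounds match for the Gaussian and Bernoulli ensembles used by Bhowmik et al.
3. For spread restricted isometries with $d\ge k+s$ and $\sigma\gtrsim s^2\sqrt k$, we show that the threshold for uniformly stable recovery is $\sigma s^{3/2}/\sqrt k$. For comparison, basis pursuit needs at least $\sigma^2s$ when $d\ge4k+s$.
4. We prove a deterministic container theorem. If a matrix is polynomially conditioned on sparse vectors, then the sparse vectors it maps into an $m$-dimensional subspace are covered by $\exp(O(m\log^3d))$ small sets of coordinates.

Proofs are given in the supplement, which follows the references.

## 2. Parameter Recovery from Group Means

Group $j\in[k]$ consists of $n$ feature vectors drawn from a distribution $\mathcal P_j$ on $\mathbb R^d$ with mean $\mu_j$. All $nk$ draws are independent. Let $\mathbf M$ be the $k\times d$ matrix with rows $\mu_j^\top$. We call the family $(\mathcal P_j)$ *admissible* for $(\mathbf M,\sigma)$ if it has these means and
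$$E_{\mathcal P_j}\,e^{t(x_i-\mu_{ji})}\le e^{\sigma^2t^2/2}\qquad\text{for all }i,j,t .$$

Targets are $y=x^\top\beta_0$, where $\beta_0$ has at most $s\le d$ nonzero entries. A decoder receives the matrix $\widehat{\mathbf M}$ of sample means of the features and the vector $\hat\upsilon=\widehat{\mathbf M}\beta_0$ of sample means of the targets. Throughout,
$$L=\log\big(d(2+\sigma)\big).$$

### 2.1. Decoders

Bhowmik et al. study basis pursuit,
$$\min_\beta\|\beta\|_1\quad\text{s.t.}\quad\widehat{\mathbf M}\beta=\hat\upsilon. \tag{1}$$
Their Theorem 3.1 assumes that the relevant restricted isometry constant $\delta$ of $\mathbf M$ is below $\Theta_0\approx0.465$. It bounds the failure probability by $e^{-C_0n}$, with $C_0$ of order $(\Theta_0-\delta)^2/(kd\sigma^2)$. For fixed $\delta$ this calls for $n\gtrsim\sigma^2kd$.

To find the limit of all methods we also consider
$$\min_\beta\|\beta\|_0\quad\text{s.t.}\quad\widehat{\mathbf M}\beta=\hat\upsilon. \tag{2}$$
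This program recovers every $s$-sparse $\beta_0$ precisely when $\widehat{\mathbf M}$ has no nonzero $2s$-sparse null vector.

Let $n^*(\mathbf M,\sigma)$ be the least $n$ for which some decoder succeeds with probability at least $1/2$, for every $s$-sparse $\beta_0$ and every admissible family.

### 2.2. Spread Means

**Definition 2.1.** *For $\alpha\in(0,1]$, the matrix $\mathbf M$ is* $\alpha$-spread of order $S$ *if, for every $S$-sparse unit vector $v$, at least $\alpha k$ groups satisfy $|\mu_j^\top v|\ge\alpha/\sqrt k$.*

Restricted isometry says that $\|\mathbf Mv\|_2$ is about $1$. Spread says that a fixed share of this norm is distributed over many groups. The Gaussian and Bernoulli ensembles, with independent $N(0,1/k)$ or uniform $\pm1/\sqrt k$ entries, have both properties with high probability once $k\gtrsim S\log(ed/S)$.

## 3. Parameter Recovery from Small Groups

### 3.1. A Sufficient Group Size

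**Theorem 3.1 (Main Result 1).** *For each $\alpha$ there are $C,c>0$ with the following property. Suppose that $Cs\log(ed/s)\le k\le d$, that $\mathbf M$ is $\alpha$-spread of order $28s$, and that $\max_{j,i}|\mu_{ji}|\le\sigma$. If*
$$n\ge C\Big(1+\frac{\sigma s}{\sqrt k}\Big)L^6,$$
*then, for any admissible family, (2) recovers all $s$-sparse parameters simultaneously with probability at least*
$$1-\exp\Big(-c\min\Big\{k,\ \frac{n\sqrt k}{\sigma\sqrt{sL}}\Big\}\Big).$$

In the two ensembles the true means vary between groups on the scale $1/\sqrt k$. Thus $r=\sigma\sqrt k$ is the ratio of within-group to between-group variation. Estimating even one mean to that scale takes about $r^2$ individuals per group. Theorem 3.1 needs about $k+rs$ individuals in total.

### 3.2. A Necessary Group Size

**Theorem 3.2 (Main Result 2).** *Suppose that some $s$ columns of $\mathbf M$ have Euclidean norm at most $\sqrt2$. For every $\sigma>0$ there is an admissible family with the following property. For every $n$ and every decoder, some $s$-sparse $\beta_0$ is recovered with probability at most*
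$$\frac{Cn\sqrt k}{\sigma s},$$
*where $C$ is absolute. This holds even if the decoder is randomized, knows the distributions, and sees all $nk$ individual records.*

Every matrix with restricted isometry constant below $1$ meets the hypothesis. The two theorems together give the threshold.

**Corollary 3.3.** *There are absolute $C,c>0$ with the following property. Let $Cs\log(ed/s)\le k\le d$, and draw $\mathbf M$ from the Gaussian or Bernoulli ensemble. With probability at least $1-2e^{-ck}-1/d$, for all $\sigma>0$,*
$$c\Big(1+\frac{\sigma s}{\sqrt k}\Big)\le n^*(\mathbf M,\sigma)\le C\Big(1+\frac{\sigma s}{\sqrt k}\Big)L^7 .$$

The lower bound allows access to the records. So for these ensembles, aggregation raises the worst-case sample size for exact recovery by at most a polylogarithmic factor.

### 3.3. Errors in the Targets

Observation noise and histogram rounding perturb $\hat\upsilon$. The worst-case effect of a perturbation of norm at most $\xi$ is governed by
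$$\lambda=\min\{\|\widehat{\mathbf M}v\|_2:\ \|v\|_2=1,\ \|v\|_0\le2s\}.$$
The best-fitting $s$-sparse vector has error at most $2\xi/\lambda$. Conversely, two $s$-sparse parameters at distance $2\xi/\lambda$ can produce the same perturbed data, so every decoder has worst-case error at least $\xi/\lambda$. We call recovery *uniformly stable* when $\lambda$ is bounded below by a constant.

**Theorem 3.4 (Main Result 3).**

*(a) Suppose that $CsL\le k\le d$, that $\mathbf M$ is $\alpha$-spread of order $28s$, and that $\max_{j,i}|\mu_{ji}|\le\sigma$. If $n\ge C\sigma(sL)^{3/2}/\sqrt k$, then under any admissible family $\lambda\ge c$ with probability at least $1-1/d$. Here $C,c>0$ depend only on $\alpha$.*

*(b) Suppose that $\|\mathbf Mv\|_2\le\sqrt2\|v\|_2$ for all $s$-sparse $v$, and that $d\ge k+s$. If $s\le n\le\sigma s^{3/2}/(15\sqrt k)$, then under some admissible family $\lambda\le15s^{3/2}/\sqrt n$ with probability at least $4/5$.*

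Let $\sigma$ be at least a large multiple of $s^2\sqrt k$. For $n\le c\sigma s/\sqrt k$, the example proving Theorem 3.2 usually has $\lambda=0$. For larger $n$, up to $\sigma s^{3/2}/(15\sqrt k)$, part (b) makes $\lambda$ small. So for matrices satisfying both parts, the threshold for uniform stability in this range is $\sigma s^{3/2}/\sqrt k$ up to logarithms.

### 3.4. Basis Pursuit

The linear dependence on $\sigma$ cannot be attained by program (1).

**Proposition 3.5.** *Suppose that $\|\mathbf Mv\|_2\le\sqrt2\|v\|_2$ for all $s$-sparse $v$, and that $d\ge4k+s$. There are an admissible family and an $s$-sparse $\beta_0$ for which (1) succeeds with probability at most $4n/(\sigma^2s)$.*

### 3.5. Containers for Sparse Vectors

At the group size of Theorem 3.1, a sparse vector $v$ can be orthogonal to every individual outside roughly $\sqrt s$ groups. Its probability of being a null vector can then be about $e^{-\sqrt s}$, up to logarithms in the exponent. This is far too large for a union bound over $\binom d{2s}$ supports.

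**Key observation:** a vector that few individuals detect is mapped into a low-dimensional coordinate subspace by a small independent sample of individuals. The next theorem shows that such vectors have few possible locations.

**Theorem 3.6 (Containers).** *Let $d\ge2$ and $m\ge1$. Let $A$ be a matrix with $d$ columns such that $\|w\|_2\le\|Aw\|_2\le\kappa\|w\|_2$ for all $14s$-sparse $w$. Let $Z$ be a subspace of dimension at most $m$. There is a family of at most*
$$\exp\big(Cm\log^3(\kappa d)\big)$$
*subsets of $[d]$, each of size at most $2s$, such that every $s$-sparse $v$ with $Av\in Z$ is supported in one of them. The constant $C$ is absolute.*

The bound does not depend on $s$. It also places no restriction on the sizes of the entries of $v$. A net in $Z$ would locate only the large entries.

## Related Work

The model and the question come from Bhowmik et al. [2016]. Herman and Strohmer [2010] analyse basis pursuit with a perturbed sensing matrix. Aigner-Horev et al. [2025] prove null space properties for a fixed matrix plus a random one whose entries share a common variance. Our fluctuations may be degenerate and arbitrarily dependent within a row. Group means also arise when group membership is used as an instrument. There Pfister and Peters [2022] and Schur et al. [2026] give conditions under which population quantities identify a sparse effect.

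The closest general result we know is Theorem D of Lecué and Mendelson [2017]. It concerns i.i.d. rows that are non-orthogonal to each sparse vector with probability at least $p$. Its proof gives $\ell_0$ recovery from about $p^{-2}s\log(ed/s)$ rows. For group means, $p$ can be as small as $n/(\sigma\sqrt{ks})$. Leaving aside that our rows are not identically distributed, their bound corresponds to $n\approx\sigma s$. The $1/p$ dependence of the $\varepsilon$-net theorem [Haussler & Welzl 1987] would give $\sigma s^{3/2}/\sqrt k$. The restricted eigenvalue bound for bounded rows of Rudelson and Zhou [2013] corresponds to $\sigma^2s$. Theorem 3.1 removes the remaining $\sqrt s$ from the $\varepsilon$-net rate, and Theorem 3.4(b) shows that no constant lower bound on restricted singular values can do so in general. Lecué and Mendelson also separate $\ell_0$ from $\ell_1$ recovery, using heavy tails.

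Several ingredients are classical. The encoding in Theorem 3.6 is in the spirit of the container method [Kleitman & Winston 1982; Balogh et al. 2015; Saxton & Thomason 2015]. Lemma B.1 is a simple anti-concentration bound of Kolmogorov–Rogozin type, and Lemma B.2 is a sample compression argument [Floyd & Warmuth 1995]. Lemma B.3 combines Maurey's empirical method with volumetric nets, following Rudelson and Vershynin [2008]. The auxiliary sample is a variant of the ghost sample of Vapnik and Chervonenkis. Theorem 3.2 uses the subspaces of Kashin [1977], and Proposition 3.5 is a quotient-property argument in the sense of Wojtaszczyk [2010].

## 4. Discussion

### 4.1. Restricted Isometry Is Not Enough

The conclusion of Theorem 3.1 can fail if spread is replaced by restricted isometry. Let $\sigma$ be a large integer, $n=\sigma^2$, and $\mathbf M=I_d$. In group $j$ let $x=(1\pm\sigma)e_j$ with a fair random sign. The columns of $\widehat{\mathbf M}$ vanish independently, each with probability of order $1/\sigma$. If $d$ is a large constant multiple of $\sigma$, then with probability at least $1/2$ some $1$-sparse parameter cannot be distinguished from zero.

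### 4.2. Limitations

Program (2) is not known to be efficient in this setting. Our upper bounds use independence between groups, which Bhowmik et al. remark that their analysis can do without. Theorem 3.4(b) concerns the worst parameter and the worst perturbation, and separates stable from exact recovery only for large $\sigma$. We have not optimized the powers of $L$.

## 5. Conclusion and Future Work

For Gaussian or Bernoulli means and $s\log(ed/s)\lesssim k\le d$, the worst-case group size for exact recovery from noise-free aggregates is $1+\sigma s/\sqrt k$, up to logarithmic factors. It remains open whether a polynomial-time decoder can work at a comparable size. It would also be of interest to find the threshold for uniform stability at moderate $\sigma$.

# Supplement

## A. Proof of Theorem 3.6

Set
$$\gamma=\frac1{2s},\quad \eta=\frac1{8\kappa s^3},\quad Q=2(2/\eta)^{\log_2s},\quad G=\big\lfloor m\log_2(1+8\kappa Qs^3)\big\rfloor+1 .$$
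Then $G=O(m\log^2(\kappa d))$. If $G\ge s$, take all $\binom ds\le d^G$ sets of size $s$. So assume $G<s$, and put $\rho=G/s$. Let $F$ be the set of $s$-sparse $v$ with $Av\in Z$.

**Step 1: normalization.** The *head* of a vector $u$ is $H(u)=\{i:|u_i|\ge1\}$. Call an $s$-sparse vector $u$ *normalized* if

- $H(u)\ne\emptyset$ and $\|u\|_\infty\le Q$;
- $|u_i|\le1-\gamma$ for all $i\notin H(u)$;
- at most $2|H(u)|$ entries exceed $\eta$ in absolute value.

Every nonzero $s$-sparse $u$ has a normalized multiple. To see this, scale so that $\|u\|_\infty=1$, and let $N_l$ count the entries with $|u_i|\ge(\eta/2)^l$. Since $1\le N_l\le s$, some integer $0\le l\le\log_2s$ has $N_{l+1}\le2N_l$. Multiply $u$ by $(2/\eta)^l$. Now $N_l$ entries have size at least $1$, and at most $2N_l$ have size at least $\eta/2$.

The $s$ disjoint open intervals $((1-\gamma)^{q+1},(1-\gamma)^q)$, $0\le q<s$, lie in $[1/2,1]$. At most $s-1$ of the $|u_i|$ lie in $(0,1)$, so one interval contains none of them. Dividing $u$ by its upper endpoint gives a normalized vector.

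**Step 2: building a container.** A *state* is a pair $(Y,O)$ of disjoint subsets of $[d]$. Given a state, consider all $v'\in F$ that vanish on $O$ and are not supported in $Y$. Set their entries on $Y$ to zero. Let $U_b$ consist of all normalized multiples of the resulting vectors that have a head of size $b$. Put
$$\mathcal H_b=\{H(u):u\in U_b\}\cup\{\emptyset\}.$$
These objects depend only on the state, and every $u\in U_b$ vanishes on $Y\cup O$.

Fix $v\in F$ with support $T$. Start from $Y=O=\emptyset$ and repeat the following until $T\subseteq Y$.

Suppose first that, for some $b\in[s]$, the family $\mathcal H_b$ shatters a set $D$ of size $\lceil\rho b\rceil$. Take the first such pair $(b,D)$ in a fixed ordering. The set $D$ is disjoint from $Y\cup O$.

- *Accept:* if $|D\cap T|\ge|D|/2$, add $D$ to $Y$.
- *Reject:* otherwise, add $D\setminus T$ to $O$.

If there is no such pair, proceed as follows.

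- *Name:* set the entries of $v$ on $Y$ to zero, take a normalized multiple $u$, and add $H(u)$ to $Y$.

At all times $O\cap T=\emptyset$, $O\cap Y=\emptyset$ and $|Y|\le2|Y\cap T|\le2s$. Each step enlarges $Y$ or $O$, so the process ends with a set $Y\supseteq T$ of size at most $2s$.

At a naming step, $H(u)\in\mathcal H_b$ for $b=|H(u)|$, and $\mathcal H_b$ has VC dimension at most $\lceil\rho b\rceil-1$. The Sauer–Shelah lemma gives
$$|\mathcal H_b|\le(d+1)^{\rho b}. \tag{3}$$
Also $\rho b>1$, because $\{\emptyset,H(u)\}$ shatters a singleton. The named heads are disjoint subsets of $T$, so their sizes sum to at most $s$. Hence there are at most $\rho s=G$ naming steps.

**Step 3: we always have $|O|<G$.** Suppose not, and stop at the first state $(Y,O)$ with $|O|\ge G$. Let the rejections so far have parameters $b_1,\dots,b_p$, and let them add the sets $O_1,\dots,O_p$. We have $|O_t|>\rho b_t/2$ and $\sum_{t<p}|O_t|<G$. Therefore
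$$p\le G<s,\qquad\sum_{t\le p}b_t\le2G/\rho+s=3s .$$

For each $t$ and each $E\subseteq O_t$, shattering provides a vector $u_{t,E}$ whose head meets $O_t$ exactly in $E$. This vector is either zero or a member of the set $U_{b_t}$ at the time of rejection $t$. For $E\subseteq O$ put
$$w_E=\sum_{t\le p}u_{t,E\cap O_t}.$$
Let $\tilde w_E$ be the same sum, after deleting from each summand its entries of size at most $\eta$. Then $\tilde w_E$ is $6s$-sparse, and
$$\|A(w_E-\tilde w_E)\|_2\le p\kappa\eta\sqrt s\le\gamma/4,\qquad\|Aw_E\|_2\le\kappa Qs^2. \tag{4}$$

Let $E\ne E'$. Take the first $t$ for which they differ on $O_t$, and an index $i\in O_t$ at which they differ. The summands before $t$ are identical. The summands after $t$ vanish on $O_t$. Of the two $t$-th summands, one has size at least $1$ at $i$ and the other at most $1-\gamma$. Thus $|(\tilde w_E-\tilde w_{E'})_i|\ge\gamma$, and $i\notin Y$.

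Let $\Pi$ be the orthogonal projection whose kernel is the span of the columns of $A$ indexed by $Y$. Then
$$\|\Pi A(\tilde w_E-\tilde w_{E'})\|_2=\min_{\operatorname{supp}z\subseteq Y}\|A(\tilde w_E-\tilde w_{E'}-z)\|_2\ge\gamma,$$
because each vector $\tilde w_E-\tilde w_{E'}-z$ is $14s$-sparse and has $i$-th entry of size at least $\gamma$.

By (4), the $2^{|O|}$ points $\Pi Aw_E$ are $\gamma/2$-separated and have norm at most $\kappa Qs^2$. They lie in $\Pi Z$, since each summand is a multiple of an element of $F$ plus a vector supported in $Y$. Comparing volumes in $\Pi Z$ gives
$$2^{|O|}\le(1+8\kappa Qs^3)^m<2^G,$$
a contradiction.

**Step 4: counting.** Accepting and naming each add a new element of $T$ to $Y$. So there are at most $s+G\le2s$ steps.

A run can be reconstructed from the number of steps, the final set $O$, and the named heads. Indeed, the current state determines whether a set $D$ is proposed, and which one. That set is rejected exactly when it meets the final $O$, and the intersection is then the part added.

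There are at most $(d+1)^G$ choices for $O$, and at most $(s+1)^G$ for the list of sizes of the named heads. Given these, (3) leaves at most $(d+1)^{\rho s}=(d+1)^G$ choices for the heads. So there are at most $(2s+1)(d+1)^{3G}$ final sets $Y$, which is the claimed bound. ∎

## B. Proof of Theorem 3.1

Constants depend only on $\alpha$. The constant $C$ of the theorem is chosen last. Since $e^L\ge d\ge k\ge C$, we may assume that $e^L$ exceeds all the other constants. Put
$$S=28s,\quad a=\alpha/\sqrt k,\quad J=10\sigma\sqrt L,\quad R=J\sqrt S,\quad\Omega=[-J,J]^d .$$

Let $x\sim\mathcal P_j$, let $v$ be an $S$-sparse unit vector, and write $z=x^\top v$. On $\Omega$ we have $|z|\le R$. The $L^8$ norms of $z$ and $z-Ez$ are $O(\sigma\sqrt S)$, and hence at most $ae^{2L}$. Sub-Gaussian tails and the Cauchy–Schwarz inequality give
$$\mathcal P_j(\Omega^c)\le e^{-39L},\qquad E|z|1_{\Omega^c}\le a/2,\qquad E(z-Ez)^41_{\Omega^c}\le a^4. \tag{5}$$

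Define
$$p_j(v)=\mathcal P_j(x^\top v\ne0),\qquad h(v)=\sum_j\min\{1,np_j(v)\}.$$
These functions are lower semicontinuous. The events below are therefore projections of Borel sets, and are measurable after completion.

**Lemma B.1.** *If $z_1,\dots,z_n$ are i.i.d. real variables with $P(z_1\ne0)=p$, then $P(\sum z_l\ne0)\ge\min\{1,np\}/7$.*

*Proof.* Call this probability $\delta$. We may assume $\delta<1/5$. For an independent copy $(z_l')$, the sum $\sum(z_l-z_l')$ is nonzero with probability at most $2\delta$. Condition on the absolute values of its terms. If one of them is nonzero, symmetry makes the sum nonzero with probability at least $1/2$. Hence $P(z_1=z_1')^n\ge1-4\delta$.

The heaviest atom of $z_1$ therefore has mass $q$ with $q^n\ge1-4\delta>\delta$. This atom must be $0$, since otherwise the sum would be nonzero with probability at least $q^n$. So $4\delta\ge1-(1-p)^n\ge(1-1/e)\min\{1,np\}$. ∎

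**Lemma B.2.** *Let $U$ be a fixed subspace of dimension at most $m$. The probability that some $v\in U$ with $h(v)\ge h$ satisfies $\widehat{\mathbf M}v=0$ is at most $\sum_{i\le m}\binom ki\,e^{-(h-m)/7}$.*

*Proof.* The subspace $U\cap\ker\widehat{\mathbf M}$ is cut out of $U$ by some set $I$ of at most $m$ rows. Fix $I$ and condition on those rows. If the subspace they cut out contains a vector $v$ with $h(v)\ge h$, fix one. All other rows must then annihilate $v$. By independence and Lemma B.1, this has probability at most $e^{-(h-m)/7}$. Sum over $I$. ∎

Call $K\subseteq[k]$ *good* if, for every $S$-sparse unit $v$, at least $\alpha k/400$ indices $j\in K$ satisfy $|\mu_j^\top v|\ge a$. Call a matrix $X$ *regular* if
$$e^{-2L}\|v\|_2\le\|Xv\|_2\le e^{5L}\|v\|_2\qquad\text{for all $S$-sparse }v.$$

**Lemma B.3.** *Let $n_0=\lceil C_1\sigma sL^3/\sqrt k\rceil$, with $C_1$ sufficiently large. Let $K$ be good, and let $X$ consist of $n_0$ independent rows from $\mathcal P_j$ for each $j\in K$. Then $X$ is regular with probability at least $7/8$.*

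*Proof.* We have $n_0k\le e^{6L}$. By (5), all rows lie in $\Omega$ with probability at least $15/16$. On this event $\|Xv\|_2\le\sqrt{n_0k}\,R\le e^{5L}$ for all $S$-sparse unit $v$.

Let $\omega$ be the restriction to $\Omega$ of the measure $n_0\sum_{j\in K}\mathcal P_j$. Its mass is at most $n_0k$. Put $t_0=\alpha a/1600$. For every $S$-sparse unit $v$, goodness and (5) give
$$\int|x^\top v|\,d\omega\ge2t_0n_0k.$$
Values below $t_0$ contribute at most $t_0n_0k$. So for one of the $O(L)$ levels $t\in\{t_0,2t_0,4t_0,\dots\}$ with $t\le R$,
$$\omega\{|x^\top v|\ge t\}\ge m_t:=c\,C_1\sigma sL^2/t. \tag{6}$$

For each level we construct a fixed set $\mathcal N_t$ with $\log|\mathcal N_t|=O(\sigma sL^2/t)$ and the following property. For every $v$, and every $X$ with rows in $\Omega$, some $\tilde v\in\mathcal N_t$ satisfies
$$|x^\top(v-\tilde v)|\le t/4 \tag{7}$$
at every row $x$ of $X$, and also outside a set of $\omega$-measure at most $1$.

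If $t\le J\sqrt L$, take a $t_0/(4R)$-net of the unit sphere on each support of size $S$. Then (7) holds on all of $\Omega$, and $\log|\mathcal N_t|=O(sL)=O(\sigma sL^2/t)$.

If $t>J\sqrt L$, let $\mathcal N_t$ consist of all averages of $l=\lceil256R^2L/t^2\rceil$ vectors from $\{0,\pm\sqrt Se_1,\dots,\pm\sqrt Se_d\}$. Then $\log|\mathcal N_t|=O(\sigma^2sL^3/t^2)=O(\sigma sL^2/t)$. Since $\|v\|_1\le\sqrt S$, some distribution on these vectors has mean $v$. Let $\tilde v$ be the average of $l$ independent draws from it. By Hoeffding's inequality, (7) fails at a given $x\in\Omega$ with probability at most $2e^{-8L}\le1/(4n_0k)$. The number of failing rows plus the $\omega$-measure of the failing points thus has expectation at most $1/2$. Some $\tilde v$ therefore has the required property.

Now consider those $\tilde v\in\mathcal N_t$ for which $\omega\{|x^\top\tilde v|\ge3t/4\}\ge m_t-1$. For each of them, the probability that no row of $X$ falls in this set is at most $e^{1-m_t}$. At every level $\sigma sL^2/t\ge\sigma sL^2/R\ge cL^{3/2}$. So for large $C_1$ these probabilities sum, over all $t$ and $\tilde v$, to at most $1/16$.

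Outside the two exceptional events, (6) and (7) give for every $v$ a row with $|x^\top v|\ge t/2\ge t_0/2\ge e^{-2L}$. ∎

**Proof of the theorem.** We bound the probability that $\widehat{\mathbf M}$ has a $2s$-sparse unit null vector. By (5), $|\mu_j^\top v|\ge a$ implies $p_j(v)\ge a/(2R)$. So every $2s$-sparse unit $v$ satisfies
$$h(v)\ge h_0:=\alpha k\min\Big\{1,\frac{na}{2R}\Big\}\ge c\min\Big\{k,\frac{n\sqrt k}{\sigma\sqrt{sL}}\Big\}.$$
The hypotheses make $h_0$ larger than any prescribed constant.

Vectors with $h(v)\ge\alpha k/2$ are handled by applying Lemma B.2 on each support. Because $Cs\log(ed/s)\le k\le d$, they contribute at most
$$\binom d{2s}\Big(\frac{ek}{2s}\Big)^{2s}e^{-(\alpha k/2-2s)/7}\le e^{-\alpha k/20}.$$

For $h\in\{h_0,2h_0,4h_0,\dots\}$, let $F_h$ be the set of $2s$-sparse unit vectors with $h\le h(v)<\min\{2h,\alpha k/2\}$. Let $\mathcal E_h$ be the event that $F_h$ contains a null vector of $\widehat{\mathbf M}$.

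Independently of the data, form $K$ by keeping each group with probability $1/100$. Form $X$ from $n_0$ fresh rows for each kept group. Put $m=\lfloor8hn_0/n\rfloor$. Say that $X$ *captures* $v$ if $X$ is regular and $Xv$ has at most $m$ nonzero entries. We claim that
$$P(X\text{ captures }v)\ge\tfrac12e^{-h/49}\qquad\text{for every }v\in F_h. \tag{8}$$

Let $B=\{j:np_j(v)>1\}$, so that $|B|\le h(v)<\min\{2h,\alpha k/2\}$. The event $K\cap B=\emptyset$ has probability at least $0.99^{2h}\ge e^{-h/49}$. Condition on it. There are three ways in which capture can fail.

- *$K$ is not good.* As $w$ ranges over $S$-sparse unit vectors, there are at most $\binom dS(C_2k/S)^S=e^{O(s\log(ed/s))}$ distinct sets $\{j:|\mu_j^\top w|\ge a\}$. This is the usual count of faces in an arrangement of $2k$ hyperplanes in $\mathbb R^S$. Each set has at least $\alpha k/2$ elements outside $B$. By Chernoff's bound, fewer than $\alpha k/400$ of them are kept with probability at most $e^{-\alpha k/1600}$. The total is at most $1/8$.
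- *$K$ is good but $X$ is not regular.* This has probability at most $1/8$, by Lemma B.3.
- *$Xv$ has more than $m$ nonzero entries.* Their expected number is at most $n_0\sum_{j\notin B}p_j(v)\le2hn_0/n$. By Markov's inequality, this has probability at most $1/4$.

This proves (8). If $m=0$, no unit vector can be captured, so $F_h$ is empty. Assume $m\ge1$.

Fix a regular $X$. For each of the at most $e^{7Lm}$ sets $I$ of at most $m$ rows, apply Theorem 3.6 to $A=e^{2L}X$, with sparsity $2s$, $\kappa=e^{7L}$ and $Z=\mathbb R^I$. Each container $Y$ gives a subspace
$$\{v:\operatorname{supp}v\subseteq Y,\ Xv\in\mathbb R^I\}.$$
Its dimension is at most $m$, because $|Y|\le4s$ and $X$ is injective on vectors supported in $Y$. Thus the captured vectors lie in $e^{O(mL^3)}$ subspaces of dimension at most $m$, and these subspaces are independent of the data.

By Lemma B.2, the probability that some captured $v\in F_h$ is a null vector is at most
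$$\exp(C_3mL^3-h/7)\le e^{-h/8}.$$
The last step uses $m\le8hn_0/n$ and the fact that $n$ is a large multiple of $n_0L^3$.

On the other hand, whenever $\mathcal E_h$ occurs we can fix a null vector in $F_h$ and apply (8) to it. Fubini's theorem gives
$$\tfrac12e^{-h/49}P(\mathcal E_h)\le e^{-h/8},$$
so $P(\mathcal E_h)\le2e^{-h/10}$. Summing over $h$, the total failure probability is at most $e^{-\alpha k/20}+4e^{-h_0/10}\le e^{-h_0/40}$. ∎

## C. Proofs of Theorem 3.2 and Corollary 3.3

**Theorem 3.2.** Take the columns to be the first $s$, and let $\mu_j'$ be the restriction of $\mu_j$ to them. Then $\sum_j\|\mu_j'\|_2\le\sqrt{2ks}$.

Kashin's theorem gives an absolute $c>0$ and a subspace $V\subseteq\mathbb R^s$, of dimension at least $s/2$, on which $\|v\|_1\ge c\sqrt s\|v\|_2$. By the Hahn–Banach theorem there are vectors $f_j$, supported in $[s]$, such that
$$f_j^\top v=\mu_j^\top v\ \text{ for }v\in V,\qquad\|f_j\|_\infty\le\frac{\|\mu_j'\|_2}{c\sqrt s}.$$

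Put $q_j=\min\{1,\|f_j\|_\infty/\sigma\}$. In group $j$ let
$$x=\mu_j+(\zeta/q_j-1)f_j,\qquad\zeta\sim\text{Bernoulli}(q_j),$$
with $x=\mu_j$ if $q_j=0$. The mean is $\mu_j$, and each coordinate lies in an interval of length at most $\sigma$. By Hoeffding's lemma the family is admissible.

A record with $\zeta=0$ is orthogonal to $V$. The expected number of other records is $n\sum_jq_j\le n\sqrt{2k}/(c\sigma)$. Except with probability $Cn\sqrt k/(\sigma s)$, there are fewer than $s/2$ of them. A nonzero subspace of $V$ is then orthogonal to every record.

Draw $\beta_0$ from the standard Gaussian law on $V$, independently of the features. Given all features and targets, its component in that subspace is still standard Gaussian. On this event the decoder therefore succeeds with probability zero. Averaging gives a fixed $\beta_0$ with the stated bound. ∎

**Corollary 3.3.** For either ensemble and any unit $v$, the Paley–Zygmund inequality gives $P(|\mu_j^\top v|>1/(2\sqrt k))\ge3/16$.

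We use Lemma 2.3 of Lecué and Mendelson [2017]. For a class of events of VC dimension $D$, each of probability at least $p$, it states the following. If $k\ge CD/p^2$, then with probability at least $1-e^{-cp^2k}$ every event contains at least $pk/2$ of $k$ independent samples. Apply this on each support of size $28s$, where $D=O(s)$, and take a union bound. It follows that $\mathbf M$ is $(3/32)$-spread of order $28s$ with probability at least $1-e^{-ck}$.

By standard tail bounds, the first $s$ columns have norm at most $\sqrt2$ with probability at least $1-e^{-ck}$. All entries are at most $\sigma_0=\sqrt{8\log d/k}$ in size with probability at least $1-1/d$.

The lower bound now follows from Theorem 3.2 and $n^*\ge1$. For the upper bound, apply Theorem 3.1 with $\max\{\sigma,\sigma_0\}$ in place of $\sigma$. Here $\sigma_0\le1$ and $\sigma_0s/\sqrt k\le\sqrt L$, so the change costs a factor $O(\sqrt L)$. ∎

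## D. Proof of Theorem 3.4

**(a)** We use the notation of Section B. Fix a $2s$-sparse unit $v$ and a group $j$ with $|\mu_j^\top v|\ge a$. Let $W=(\widehat{\mathbf M}v)_j$ and $\tau^2=EW^2\ge a^2$. By (5), an individual value $z=x^\top v$ satisfies $E(z-Ez)^4\le4R^2\operatorname{Var}z+a^4$. Also $\operatorname{Var}z\le n\tau^2$. Hence
$$E(W-EW)^4\le4\tau^4+4(R/n)^2\tau^2,\qquad EW^4\le72\,\tau^2\max\{\tau,R/n\}^2 .$$

Put $\theta=a+12R/n$ and $\phi_j=\min\{|W|,\theta\}$. We show that $E\phi_j\ge a/256$.

If $\tau\ge R/n$, the Paley–Zygmund inequality gives $P(|W|\ge\tau/2)\ge1/128$, which suffices. Otherwise $EW^21_{|W|>\theta}\le EW^4/\theta^2\le\tau^2/2$, and so $\tau^2\le2\theta E\phi_j$. Then
$$a\le E|W|\le E\phi_j+\tau^2/\theta\le3E\phi_j .$$

There are at least $\alpha k$ such groups, and the $\phi_j$ are independent and lie in $[0,\theta]$. Chernoff's bound gives $\|\widehat{\mathbf M}v\|_1\ge\alpha^2\sqrt k/512$, except with probability $\exp(-c\sqrt k/\theta)$. In that case $\|\widehat{\mathbf M}v\|_2\ge\alpha^2/512$.

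The hypotheses make $\sqrt k/\theta$ a large multiple of $sL$. We may therefore take a union bound over $e^{-4L}$-nets of the unit spheres on all supports of size $2s$. These nets have $e^{O(sL)}$ points in total.

Finally, all entries of $\widehat{\mathbf M}$ are at most $J$ in size, except with probability $ke^{-39L}$. Passing from a vector to its net point then changes $\|\widehat{\mathbf M}v\|_2$ by at most $\sqrt kRe^{-4L}\le e^{-2L}$. So $\lambda\ge\alpha^2/1024$ with probability at least $1-1/d$.

**(b)** Let $v_0=s^{-1/2}\sum_{i\le s}e_i$. Let $\epsilon_j$ be the sign of $\mu_j^\top v_0$, and put $q_j=|\mu_j^\top v_0|/(\sigma\sqrt s)$. Since $\|\mathbf Mv_0\|_1\le\sqrt{2k}$, we have $n\sum_jq_j\le s/10$. In particular $q_j\le1$, because $n\ge s$. In group $j$ let
$$x=\mu_j+\epsilon_j\sigma\sqrt s\,(\zeta-q_j)\,v_0+\sigma g\,e_{s+j},$$
where $\zeta\sim\text{Bernoulli}(q_j)$ and $g\sim N(0,1)$ are independent. This family is admissible.

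Let $N_j$ count the records of group $j$ with $\zeta=1$, and let $N=\sum_jN_j$. Then $P(N>s)\le1/10$, and
$$(\widehat{\mathbf M}v_0)_j=\epsilon_j\sigma\sqrt s\,N_j/n .$$
Column $s+j$ of $\widehat{\mathbf M}$ differs from that of $\mathbf M$ only in row $j$. The difference is $\sigma g_j/\sqrt n$, where the $g_j$ are independent standard Gaussians, independent of the $N_j$. Define
$$u=\sqrt{s/n}\,\sum_j\epsilon_j\frac{N_j}{g_j}\,e_{s+j}.$$
Then $(\widehat{\mathbf M}-\mathbf M)u=\widehat{\mathbf M}v_0$, and so $\widehat{\mathbf M}(v_0-u)=-\mathbf Mu$.

If $N\le s$, then $u$ is $s$-sparse, and $v_0-u$ is $2s$-sparse with norm at least $1$. Thus $\lambda\le\sqrt2\|u\|_2$. The law of $g^{-2}$ is stable of index $1/2$. So, given the $N_j$, the sum $\sum_jN_j^2/g_j^2$ has the law of $N^2/g^2$. Since $P(|g|<1/10)\le1/10$, we obtain $\lambda\le10\sqrt2\,s^{3/2}/\sqrt n$ with probability at least $4/5$. ∎

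## E. Proof of Proposition 3.5

Let $\beta_0=\sum_{i\le s}e_i$. Give coordinates $s+1,\dots,s+4k$ independent $N(0,\sigma^2)$ fluctuations, and let all other coordinates equal their means. Then $\hat\upsilon=\mathbf M\beta_0$ is deterministic, and $\|\hat\upsilon\|_2^2\le2s$.

Let $B$ be the $k\times4k$ random block of $\widehat{\mathbf M}$, and let $z$ be the solution of $Bz=\hat\upsilon$ of least Euclidean norm. Rotate $\mathbb R^k$ so that $\hat\upsilon$ lies along the first axis. This preserves the law of the fluctuations. Then $\|z\|_2=\|\hat\upsilon\|_2/\Delta$, where $\Delta$ is the distance from the first row of $B$ to the span of the others.

Given the other rows, $n\Delta^2/\sigma^2$ is a noncentral $\chi^2$ variable with $3k+1$ degrees of freedom. Its reciprocal has mean at most $1/(3k-1)$. Hence
$$E\|z\|_1^2\le4k\,E\|z\|_2^2\le\frac{8ksn}{(3k-1)\sigma^2}\le\frac{4sn}{\sigma^2}.$$
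The vector $z$, padded with zeros, is feasible for (1). So $\beta_0$ can be optimal only if $\|z\|_1\ge s$. By Markov's inequality this has probability at most $4n/(\sigma^2s)$. ∎
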